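\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand\rmS{\mathrm{S}}
\newcommand\rmI{\mathrm{I}}
\newcommand\rmR{\mathrm{R}}
\newcommand\cR{\mathcal{R}}
\newcommand\cP{\mathcal{P}}
\newcommand\one{\mathbf{1}}
\newcommand\be{\mathbf{e}}
\newcommand\bn{\mathbf{n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\alph*),noitemsep,topsep=2pt}
\allowdisplaybreaks

\title{Strategic Vaccination and Socialization in a Well-mixed Early Outbreak: a Computational Phase Transition at the Epidemic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

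\begin{abstract}
We ask when the Nash equilibrium of the vaccination and socialization mean field game of Liu and Dayan{\i}kl{\i} is unique and computable. We consider well-mixed populations whose groups share the disease rates and the time-dependent distancing guidelines, and differ only in their proportions and costs. For fixed rates, any fixed horizon, and a small initial prevalence, both answers change exactly where the reproduction number $\cR$ over the horizon equals one. If $\cR\le1$, the equilibrium is unique once the initial prevalence is small relative to the population data. Moreover, damped best response computes in polynomial time an $\epsilon$-equilibrium, up to an error proportional to the initial prevalence. If $\cR>1$, suitable costs and rapidly varying guidelines make the vaccination decisions reproduce any two-action polymatrix game. A population with $n+2$ groups can then have $2^n$ equilibria, and computing an equilibrium to inverse-polynomial accuracy is PPAD-complete. These negative results also hold at any initial prevalence below $1-1/\cR$. The transition requires both controls: when either one is frozen, an equilibrium can be approximated in polynomial time, with the same error, for every $\cR$.
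\end{abstract}

\section{Introduction}
A public health authority that issues a distancing guideline needs to anticipate how people will react to it. Mean field game (MFG) models offer a prediction, namely the Nash equilibrium of a large population whose members weigh the cost of prevention against the risk of infection. The prediction is usable only if the equilibrium is determined by the data and can be computed. Both properties are usually established by contraction on a short time horizon, while simulations use horizons of several months.

Liu and Dayan{\i}kl{\i}~\cite{LD} introduced a Susceptible-Infected-Recovered (SIR) game with $K$ groups, in which individuals choose both a socialization level and a vaccination rate with linear cost. They showed that each group vaccinates at the maximal rate until a single jump time. For short horizons they obtained the $K$ jump times from Brouwer's theorem, and they proposed a fixed-point iteration without a convergence guarantee. The one-jump structure suggests that the equilibrium should be easy to find, at least when there is no contact network and every group responds to the same prevalence curve.

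We show that this depends on the epidemic threshold. Let $\beta$ be the transmission rate, $\gamma$ the recovery rate and $T$ the horizon, and define
\[
\cR:=\frac{\beta}{\gamma}\big(1-e^{-\gamma T}\big).
\]
This is the expected number of infections that one initial case causes by time $T$ in a fully susceptible population without restrictions. For well-mixed populations with a small initial prevalence, we prove that the game has a hidden monotone structure when $\cR\le1$, which gives uniqueness and an efficient algorithm. When $\cR>1$, the same class of models contains all two-action polymatrix games. Approximating the equilibrium is then, in the worst case, as hard as finding a general Brouwer fixed point.

\subsection{Literature Review}
\noindent\textbf{Epidemic Mean Field Games.}
Vaccination games in a homogeneous SIR population were solved by Laguzet and Turinici~\cite{LT} and by Doncel, Gast and Gaujal~\cite{DGG}, who obtained a bang-bang equilibrium. Socialization games were studied in~\cite{EHT,ACDL}. Olson and Reluga~\cite{OR} recently proved uniqueness for a distancing game with SI dynamics. The model of~\cite{LD} combines the two controls and is the work closest to ours. The subsequent Stackelberg model~\cite{LD2} restricts the horizon in order to make the response of the population unique. We are not aware of an earlier complexity classification of an epidemic MFG.
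\vskip2mm

\noindent\textbf{Monotonicity and Learning.}
Lasry and Lions~\cite{LL} proved uniqueness for monotone MFGs by adding the optimality conditions of two equilibria. In monotone games, the average regret decreases along best response dynamics; see Hofbauer and Sandholm~\cite{HS} and Perrin et al.~\cite{Perrin}, and see~\cite{BEVZ} for a recent algorithm under monotonicity. We use both ideas. These results do not apply directly to epidemics, where the interaction acts through the transition rates. The new ingredient is an identity that expresses monotonicity through the reproduction number.
\vskip2mm

\noindent\textbf{Complexity of Equilibria.}
The class PPAD~\cite{Pap} captures the computation of approximate Brouwer fixed points and of Nash equilibria of finite games~\cite{DGP,CDT}. Its complete problems are believed to have no polynomial-time algorithm. Hardness is known for polymatrix games~\cite{DFHM}, anonymous games~\cite{CDO} and public goods games on directed networks~\cite{PP}. Yardim, Goldman and He~\cite{YGH} proved PPAD-completeness for general finite-state MFGs, where the reduction may design the state space, the rewards and the dynamics. In our setting the three states, the dynamics and the form of the costs are prescribed, and groups interact through one scalar. The coincidence of a uniqueness threshold with a computational one has a precedent in the hard-core model~\cite{Weitz,Sly}, although the methods are unrelated.

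\subsection{Contributions and Paper Structure}
We make three contributions, all for well-mixed populations with fixed disease rates and horizon. First, for $\cR\le1$ and a small initial prevalence, we prove uniqueness and give a polynomial-time algorithm, for any number of groups and for time-dependent guidelines. Second, for $\cR>1$, we encode an arbitrary polymatrix game with two actions in the costs and in one common pair of guidelines. This yields PPAD-completeness, exponentially many equilibria, and NP-hardness of equilibrium selection. It applies in particular to the disease parameters of the single-population study in~\cite{LD}. Third, we show that for a small initial prevalence each control alone leads to a tractable problem.

Section~\ref{sec:model} presents the model and the main theorem. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold, and Section~\ref{sec:single} treats the models with one control. The longer proofs of lemmas are collected in the Appendix.

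\section{Mean Field Game Model for a Well-mixed Population}
\label{sec:model}
\subsection{Preliminaries}
We fix positive rational numbers $\beta,\gamma,T$ and a positive rational vaccination efficacy $\kappa$. The letters $C$ and $c$ denote positive constants that depend only on these four numbers. We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ refer to functions on $[0,T]$. An individual infected at time $t$ expects to spend the time
\[
v_t:=\frac{1-e^{-\gamma(T-t)}}{\gamma}
\]
in state I before $T$. Thus $\dot v=\gamma v-1$ and $\cR=\beta v_0$.

\subsection{Mean Field Game Model and Equilibrium Notions}
Group $k$ has proportion $m^k$, and its representative agent chooses a socialization level $\alpha_t\in[0,1]$ and a vaccination rate $\nu_t\in[0,1]$. She moves from S to I at rate $\beta\alpha_tZ_t$, from S to R at rate $\kappa\nu_t$, and from I to R at rate $\gamma$. Her running costs in the states S, I and R are, respectively,
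\[
c_\lambda^k(\lambda^\rmS_t-\alpha_t)^2+c_\nu^k\nu_t,\qquad(\lambda^\rmI_t-\alpha_t)^2+c^k_\rmI,\qquad(\lambda^\rmR_t-\alpha_t)^2,
\]
where $\lambda^\rmS,\lambda^\rmI,\lambda^\rmR$ are the guidelines. Infected and recovered individuals gain nothing by deviating, so we let them follow the guidelines throughout. The interaction $Z_t$ is then $\lambda^\rmI_t$ times the infected proportion of the whole population. Every group starts from the distribution $(1-\iota,\iota,0)$, and we call $\iota$ the \emph{seed}. This is the model of~\cite{LD} with all connection strengths equal to one and with common rates, guidelines and initial distribution.

Only the ratios of $c^k_\lambda$ and $c^k_\nu$ to $c^k_\rmI$ now matter, and we normalize $c^k_\rmI=1/\iota$. Costs are thereby measured on the scale of the expected cost of infection, so that approximate equilibria remain meaningful for small seeds. We write the infected proportion as $\iota p_t$ and set
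\[
b_t:=\beta\lambda^\rmI_t,\qquad q_t:=v_tp_t,\qquad\theta^k:=c^k_\nu/\kappa .
\]
A \emph{strategy} is a measurable map $a=(\alpha,\nu):[0,T]\to[0,1]^2$, used while susceptible and identified up to null sets. Given $p$, the probability of remaining susceptible and the expected cost of an initially susceptible individual are
\begin{align}
s_t&=\exp\Big(-\int_0^t(\kappa\nu_r+\iota b_r\alpha_rp_r)\,dr\Big),\label{eq:s}\\
J^k(a;p)&=\int_0^Ts_t\big[c^k_\lambda(\lambda^\rmS_t-\alpha_t)^2+c^k_\nu\nu_t+b_t\alpha_tq_t\big]dt.\label{eq:J}
\end{align}
The \emph{flow} of a profile $(a^k)_k$ is the solution $p$ of~\eqref{eq:s}, written for each group, together with
\begin{equation}
\label{eq:flow}
\dot p_t=(E_t-\gamma)p_t,\qquad p_0=1,\qquad E_t:=(1-\iota)\sum_km^kb_t\alpha^k_ts^k_t .
\end{equation}
We think of $E$ as the aggregate \emph{exposure} and of $q$ as its \emph{price}. Every flow belongs to the set $\cP$ of functions $p_t=\exp\int_0^t(E_r-\gamma)dr$ with $0\le E\le\beta$. Equations~\eqref{eq:s}--\eqref{eq:flow} also make sense for $\iota=0$, and we allow $\iota\in[0,1)$.

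\begin{define}
The regret of group $k$ in a profile with flow $p$ is $J^k(a^k;p)-\inf_aJ^k(a;p)$. The profile is an $\epsilon$-MFNE if every regret is at most $\epsilon$. It is a mean field Nash equilibrium (MFNE) if every regret vanishes.
\end{define}

\begin{define}
A population consists of the proportions, the costs and the guidelines $\lambda^\rmS,\lambda^\rmI$. It is $N$-bounded if all $m^k,c^k_\lambda,c^k_\nu$ lie in $[1/N,N]$, and the guidelines are $N$-Lipschitz with values in $[1/N,1]$.

The equilibrium problem takes as input a rational seed and an $N$-bounded population with rational data and piecewise linear guidelines, together with the integers $N$ and $1/\epsilon$ in unary. It asks for an $\epsilon$-MFNE given by step functions.
\end{define}

Polynomial time therefore means polynomial in $N$, $1/\epsilon$ and the length of the data. The letter $\Lambda$ denotes a bound of the form $CN^C$, which may change from line to line. Neither $C$ nor $\Lambda$ depends on the seed.

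\subsection{Main Theoretical Results}
We first describe the best responses. Define
\[
H^k_t(\xi):=\min_{\alpha\in[0,1]}\big\{c^k_\lambda(\lambda^\rmS_t-\alpha)^2+\alpha\xi\big\}.
\]
This function is non-decreasing and $1$-Lipschitz in $\xi$. For $\xi\ge0$, its derivative equals the minimizer $(\lambda^\rmS_t-\xi/(2c^k_\lambda))^+$. Given $p\in\cP$, let $u^k$ and $U^k$ solve
\begin{equation}
\label{eq:hjb}
\begin{aligned}
-\dot u^k_t&=H^k_t\big(b_tp_t(v_t-\iota u^k_t)\big)-\kappa(u^k_t-\theta^k)^+,&u^k_T&=0,\\
-\dot U^k_t&=H^k_t\big(b_tp_t(v_t-\iota U^k_t)\big),&U^k_T&=0.
\end{aligned}
\end{equation}
These are the susceptible value functions with and without access to vaccination. The next lemma is a quantitative form of the one-jump theorem of~\cite{LD}, with the constraint $\alpha\ge0$ kept explicit.

\begin{lemma}[Best responses]
\label{lem:br}
Consider an $N$-bounded population and $p\in\cP$.
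\begin{enumerate}
\item We have $0\le u^k_t\le U^k_t\le C(T-t)$ and $v-\iota U^k\ge cv$, and $U^k$ is strictly decreasing. The unique best response $\hat a^k=(\hat\alpha^k,\hat\nu^k)$ is
\[
\hat\alpha^k=\Big(\lambda^\rmS-\frac{bp(v-\iota u^k)}{2c^k_\lambda}\Big)^+,\quad\hat\nu^k_t=\one_{\{t<\tau^k\}},\quad\tau^k:=\min\{t:U^k_t\le\theta^k\}.
\]
\item Every strategy $a$ satisfies
\begin{equation}
\label{eq:regret}
J^k(a;p)-J^k(\hat a^k;p)\ge c\int_0^T\big[c^k_\lambda(\alpha-\hat\alpha^k)^2+|U^k-\theta^k|\,|\nu-\hat\nu^k|\big]dt.
\end{equation}
\item The best responses to $p,p'\in\cP$ differ by at most $\Lambda\|p-p'\|_1$ in $L^1$.
\end{enumerate}
\end{lemma}

Since $\hat\alpha^k$ is continuous and $\hat\nu^k$ has at most one jump, our equilibria are admissible in the sense of~\cite{LD}. We measure the distance between two profiles by the largest $L^1$ distance between corresponding strategies.

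\begin{lemma}[Stability]
\label{lem:stab}
For $N$-bounded populations the following hold.
\begin{enumerate}
\item The flow, in the uniform norm, is a $C$-Lipschitz function of the profile. The costs $J^k(a;p)$ are $\Lambda$-Lipschitz in $(a,p)$, and the regrets are $\Lambda$-Lipschitz in the profile.
\item There is a positive integer $C_0$, depending only on $\beta,\gamma,\kappa,T$, such that an $\epsilon$-MFNE for the seed $0$ is an $(\epsilon+C_0\iota)$-MFNE for the seed $\iota$.
\item Suppose that a profile, or an exposure $E$, is constant on the cells of a grid of mesh $\Delta$. Euler's method computes the associated $p,u^k,U^k$ within $\Lambda\Delta$ uniformly, and $\hat a^k$ within $\Lambda\Delta$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Fixed points]
\label{lem:fix}
For any continuous maps $f^k:[0,T]\to[0,T]$, some $p\in\cP$ is the flow of the profile $(\hat\alpha^k,\one_{\{t<f^k(\tau^k)\}})_k$ computed from $p$. In particular, an MFNE exists. Moreover, the equilibrium problem belongs to PPAD.
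\end{lemma}

These three lemmas are proved in the Appendix. We say that an instance of the equilibrium problem has a \emph{small seed} if $0<\iota\le\epsilon/(2C_0)$.

\begin{theorem}[Phase transition]
\label{thm:main}
Fix $\beta,\gamma,\kappa,T$.
\begin{enumerate}
\item Suppose $\cR\le1$. The equilibrium problem with a small seed is solvable in polynomial time. There is a polynomial $Q$ such that every $N$-bounded population has exactly one MFNE whenever $\iota\le1/Q(N)$.
\item Suppose $\cR>1$. The equilibrium problem with a small seed is PPAD-complete. For every $n$ there is an $N$, polynomial in $n$, such that for every sufficiently small seed some $N$-bounded population with $n+2$ groups has at least $2^n$ MFNE.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:below} and part (b) from Corollary~\ref{cor:hard}.

\section{Model below the Epidemic Threshold}
\label{sec:below}
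In this section we use a condition that holds automatically when $\cR\le1$.

\begin{assumption}[Subcritical guidelines]
\label{ass:sub}
For all $t\in[0,T]$, we have $\cR\lambda^\rmS_t\lambda^\rmI_t\le1$.
\end{assumption}

If all $\alpha^k\le\lambda^\rmS$, as is the case for best responses, the assumption gives $E\le1/v_0$. The following identity shows that the price is then a monotone function of the exposure.

\begin{lemma}[Hidden monotonicity]
\label{lem:mono}
Let $E^0,E^1:[0,T]\to[0,\beta]$ be measurable. For $\sigma\in[0,1]$, let $p^\sigma\in\cP$ and $q^\sigma=vp^\sigma$ correspond to $E^\sigma=(1-\sigma)E^0+\sigma E^1$, and let $y=\log(p^1/p^0)$. Then
\begin{equation}
\label{eq:mono}
\langle E^1-E^0,q^1-q^0\rangle=\frac12\int_0^1\!\!\int_0^Tp^\sigma_t\,(1-E^\sigma_tv_t)\,y_t^2\,dt\,d\sigma .
\end{equation}
If $E^0,E^1\le1/v_0$, the right-hand side is at least $c\int_0^Tty_t^2\,dt$.
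\end{lemma}

\begin{proof}
We have $E^1-E^0=\dot y$ and $q^1-q^0=\int_0^1q^\sigma y\,d\sigma$. From $\dot v=\gamma v-1$ we obtain $\dot q^\sigma=p^\sigma(E^\sigma v-1)$. Integrating $q^\sigma y\dot y$ by parts, with $y_0=0$ and $q^\sigma_T=0$, gives~\eqref{eq:mono}. The last claim follows from $p^\sigma\ge e^{-\gamma T}$ and $1-v_t/v_0\ge ct$.
\end{proof}

To use the lemma, we define for a strategy $a$
\[
\phi[a]_t:=b_t\alpha_te^{-\kappa\int_0^t\nu},\qquad L^k(a):=\int_0^Te^{-\kappa\int_0^t\nu}\big[c^k_\lambda(\lambda^\rmS_t-\alpha_t)^2+c^k_\nu\nu_t\big]dt .
\]
For the seed $0$ we have $J^k(a;p)=L^k(a)+\langle\phi[a],q\rangle$ and $E=\sum_km^k\phi[a^k]$. Algorithm~\ref{alg} is a damped variant of the iteration in~\cite{LD}. Its update corresponds to moving a fraction $\eta$ of each group to the best response.

\begin{algorithm}[ht]
\caption{Damped best response\label{alg}}
\textbf{Input:} a population, a damping $\eta\in(0,1)$, and a number of steps.

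\textbf{Output:} a profile $(a^k)_k$.
\begin{algorithmic}[1]
\STATE Work with the seed $0$, and initialize $a^k=(\lambda^\rmS,0)$ for all $k$.
\FOR{each step}
\STATE Compute the flow $p$ and the best responses $\hat a^k$.
\STATE Compute the functions $s^k$ and $\hat s^k$ associated with $a^k$ and $\hat a^k$ by~\eqref{eq:s}.
\STATE Replace $a^k$ by $\big((1-\eta)s^ka^k+\eta\hat s^k\hat a^k\big)\big/\big((1-\eta)s^k+\eta\hat s^k\big)$.
\ENDFOR
\RETURN $(a^k)_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:below}
There is a polynomial $Q$ such that the following hold for every $N$-bounded population satisfying Assumption~\ref{ass:sub}.
\begin{enumerate}
\item If $\iota\le1/Q(N)$, the MFNE is unique.
\item For every seed, an Euler implementation of Algorithm~\ref{alg} with suitable damping returns an $(\epsilon+C_0\iota)$-MFNE in polynomial time.
\end{enumerate}
\end{theorem}

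\begin{proof}
(a) Let $(a^{k,i})_k$, $i=0,1$, be two MFNE with exposures $E^i$ and flows $p^i$. Set $y=\log(p^1/p^0)$ and $X=\|y\|_1$. Lemmas~\ref{lem:br}(c) and~\ref{lem:stab}(a) give
\begin{equation}
\label{eq:X}
\|a^{k,1}-a^{k,0}\|_1\le\Lambda X,\qquad\|y\|_\infty+\|p^1-p^0\|_\infty\le\Lambda X .
\end{equation}
The interval $[0,1/(2\Lambda)]$ therefore carries at most half of $\|y\|_1$. Lemma~\ref{lem:mono} and the Cauchy--Schwarz inequality on the remaining interval yield
\begin{equation}
\label{eq:lower}
\langle E^1-E^0,q^1-q^0\rangle\ge X^2/\Lambda .
\end{equation}

For an upper bound, let $\Phi_t=\int_0^tb\alpha p$ and $\psi(x)=\int_0^xe^{-\iota r}dr$, so that $s=e^{-\kappa\int\nu}(1-\iota\psi(\Phi))$. Then
\[
J^k(a;p)=L^k(a)+\langle\phi[a],q\rangle-\iota Y^k(a;p),
\]
where $Y^k$ is the integral~\eqref{eq:J} with $s$ replaced by $e^{-\kappa\int\nu}\psi(\Phi)$. The functions $\psi,\psi',\psi''$ are bounded by $C$ on the range of $\Phi$. Differentiate $Y^k$ once along the segment from $a^{k,0}$ to $a^{k,1}$ and once along the segment from $p^0$ to $p^1$. Each resulting term contains one increment of the strategy under a time integral, one increment of the flow, and factors bounded by $\Lambda$. By~\eqref{eq:X}, the mixed derivative is at most $\Lambda X^2$ in absolute value. Adding the inequalities $J^k(a^{k,i};p^i)\le J^k(a^{k,1-i};p^i)$ for $i=0,1$, we obtain
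\[
\langle\phi[a^{k,1}]-\phi[a^{k,0}],q^1-q^0\rangle\le\iota\Lambda X^2 .
\]
Finally, $E^i=(1-\iota)\sum_km^k\phi[a^{k,i}](1-\iota\psi(\Phi^{k,i}))$, and the products $\phi[a^{k,i}]\psi(\Phi^{k,i})$ for $i=0,1$ differ by at most $\Lambda X$ in $L^1$. Hence $\langle E^1-E^0,q^1-q^0\rangle\le\iota\Lambda X^2$. If $\iota<\Lambda^{-2}$, comparison with~\eqref{eq:lower} forces $X=0$. The two flows agree, and so do the best responses.

(b) By Lemma~\ref{lem:stab}(b), it suffices to treat the seed $0$. For a profile $a$, write $L(a)=\sum_km^kL^k(a^k)$ and $V(q)=\sum_km^k\min_{\tilde a}\{L^k(\tilde a)+\langle\phi[\tilde a],q\rangle\}$. The average regret is
\[
\Gamma(a)=L(a)+\langle E,q\rangle-V(q).
\]
We mark the next iterate by a prime and best responses by a hat. The equation $\dot s=-\kappa\nu s$ is linear in $(s,\nu s)$, so $s'=(1-\eta)s+\eta\hat s$ in each group. It follows that $E'=(1-\eta)E+\eta\hat E$, and Jensen's inequality gives $L(a')\le(1-\eta)L(a)+\eta L(\hat a)$. Also
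\[
V(q')=L(\hat a')+\langle\hat E',q'\rangle\ge V(q)+\langle\hat E',q'-q\rangle .
\]
Combining these relations, we have
\[
\Gamma(a')\le(1-\eta)\Gamma(a)+\langle E'-\hat E,q'-q\rangle+\langle\hat E-\hat E',q'-q\rangle .
\]
All iterates satisfy $\alpha^k\le\lambda^\rmS$, and $E'-\hat E=-\frac{1-\eta}{\eta}(E'-E)$. The second term is thus nonpositive by Lemma~\ref{lem:mono}. Since $\|p'-p\|_\infty\le C\eta$, Lemma~\ref{lem:br}(c) bounds the third term by $\Lambda\eta^2$. Therefore
\begin{equation}
\label{eq:descent}
\Gamma(a')\le(1-\eta)\Gamma(a)+\Lambda\eta^2 .
\end{equation}

In the implementation, we store the iterates as step functions on a grid of mesh $\Delta=T\eta^2$. We round their values to multiples of $\eta^2$, and round $\alpha^k$ downward so that $\alpha^k\le\lambda^\rmS$. Apart from the jump of $\hat\nu^k$, the exact update is $\Lambda$-Lipschitz on each cell, and its denominator is at least $e^{-\kappa T}$. By Lemma~\ref{lem:stab}(c), it is computed within $\Lambda\eta^2$ in $L^1$. By Lemma~\ref{lem:stab}(a), inequality~\eqref{eq:descent} survives with a larger $\Lambda$.

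After $j$ steps, $\Gamma\le Ce^{-\eta j}+\Lambda\eta$. We take $\eta=\epsilon/(2N\Lambda)$ and $j=\lceil\eta^{-1}\log(2CN/\epsilon)\rceil$. Then $\Gamma\le\epsilon/N$, and every regret is at most $\epsilon$ because $m^k\ge1/N$.
\end{proof}

Assumption~\ref{ass:sub} holds whenever $\lambda^\rmI\le1/\cR$. For a small seed, a sufficiently strict quarantine of infected individuals thus makes the response of the population unique and computable, whatever guideline is given to susceptible individuals.

\section{Model above the Epidemic Threshold}
\label{sec:above}
When $\cR>1$, the price $q$ can rise as well as fall, and the weight in~\eqref{eq:mono} can take both signs. We show that this freedom suffices to reproduce arbitrary pairwise interactions.

\begin{define}
A binary game is a rational pair $(A,\zeta)\in[-1,1]^{n\times n}\times[-1,1]^n$. We call $(Ax+\zeta)_k$ the incentive of player $k$ at $x\in[0,1]^n$. The point $x$ is a $\delta$-equilibrium if, for every $k$,
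\[
(Ax+\zeta)_k>\delta\ \Rightarrow\ x_k\ge1-\delta,\qquad(Ax+\zeta)_k<-\delta\ \Rightarrow\ x_k\le\delta .
\]
A point $x\in\{0,1\}^n$ is $\delta$-strict if $(2x_k-1)(Ax+\zeta)_k>\delta$ for every $k$.
\end{define}

Assume $\cR>1$ and fix a rational $\bar\iota\in(0,1-1/\cR)$. By continuity, we can fix rationals $t_0\in(0,T)$ and $\mu\in(0,1)$ with
\begin{equation}
\label{eq:super}
(1-\bar\iota)(1-\mu)\beta v_{t_0}>1 .
\end{equation}
Constants in this section may also depend on $\bar\iota,t_0,\mu$. With $\kappa_0:=1-e^{-\kappa t_0}$, we define the normalized vaccination \emph{coverage} of group $k$ by
\[
x_k:=\frac1{\kappa_0}\Big(1-\exp\Big(-\kappa\int_0^{t_0}\nu^k_t\,dt\Big)\Big)\in[0,1].
\]
It equals $0$ if the group does not vaccinate before $t_0$, and $1$ if it vaccinates at the maximal rate until $t_0$.

\begin{theorem}[Universality]
\label{thm:univ}
Assume~\eqref{eq:super}. For every $n$ and $\delta\in(0,1/2)$ there is an $N$, polynomial in $n$ and $1/\delta$, with the following property. For every binary game with $n$ players and every seed $\iota\in[0,\bar\iota]$, there is an $N$-bounded population with groups $0,1,\dots,n+1$ such that:
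\begin{enumerate}
\item in every $(1/N)$-MFNE, the coverages $(x_1,\dots,x_n)$ form a $\delta$-equilibrium;
\item every $\delta$-strict point is the vector $(x_1,\dots,x_n)$ of an exact MFNE.
\end{enumerate}
For rational $\iota$, the population can be computed in time polynomial in $1/\delta$ and the length of the data.
\end{theorem}

The construction rests on two observations. First, groups with different costs begin to isolate completely at different levels of risk. A short pulse in the common guidelines therefore exposes a chosen combination of groups, and the resulting infections raise the risk in all later pulses. Second, between pulses the guidelines can steer the price through a compliant group. The matrix $A$ is written in the small differences between the prices at different pulses. As in the reductions of~\cite{DGP,CDT}, the encoded game appears as a perturbation of a much stronger interaction. Here that interaction has rank one, and one auxiliary group cancels it.

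\subsection{Construction of the Population}
Set $d=n+1$ and $\ell=8d^2$, and let $\be_1,\dots,\be_d$ be the standard basis of $\mathbb R^d$.

\begin{lemma}[Encoding a matrix]
\label{lem:word}
For every $d\times d$ matrix $G$, there are $j_1,\dots,j_\ell\in[d]$ and numbers $g_r$ with $|g_r|\le2\max_{i,j}|G_{ij}|$ such that
\[
\sum_{r=1}^\ell(1+g_r)\,\be_{j_r}\bn_r^\top=32d^2\,\one\one^\top+G,\qquad\text{where }\bn_r:=\sum_{r'<r}\be_{j_{r'}}+\tfrac12\be_{j_r}.
\]
\end{lemma}

\begin{proof}
Concatenate the blocks $(i,i,j,i)$ over all $(i,j)\in[d]^2$, and append the reversed sequence. Each letter occurs $8d$ times, so the matrix $\sum_r\be_{j_r}\bn_r^\top$ and its transpose add up to $64d^2\one\one^\top$. This matrix is symmetric because the sequence is a palindrome. Hence it equals $32d^2\one\one^\top$. Set $g=0$ on the second half, and $g=G_{ij}\cdot(1,-2,0,1)$ on the block $(i,i,j,i)$ of the first half. If this block starts at position $r$, then $\bn_r-2\bn_{r+1}+\bn_{r+3}=\be_j$, so the block contributes $G_{ij}\be_i\be_j^\top$.
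\end{proof}

We use a small parameter $h$, the reciprocal of an integer. The notations $O(\cdot)$ and $\gtrsim$ hide factors that are polynomial in $n$ and $1/\delta$, uniformly in $h$, the seed and the game. All smallness requirements below are met when $1/h$ is a sufficiently large polynomial in $n$ and $1/\delta$. We set $N=h^{-11}$.
\vskip2mm

\noindent\textbf{Interaction matrix and proportions.}
Extend $A$ and $\zeta$ by zeros to dimension $d$. Define
\[
B_{kj}:=\frac{\beta\,(j+1-k)^+}{(d+2)^2},\qquad\rho:=8d\,B\one,\qquad D:=\operatorname{diag}(\rho).
\]
The matrix $B$ is triangular, and its inverse is $(d+2)^2/\beta$ times a second-difference matrix. Thus $B^{-1}=O(1)$ and $\rho_k\gtrsim1$. By~\eqref{eq:super}, there is a constant $c_1>0$ such that both numbers $1/v_{t_0}\pm3c_1$ lie in $(0,(1-\bar\iota)(1-\mu)\beta)$. Apply Lemma~\ref{lem:word} to
\[
G=-\tfrac12\chi h\,B^{-1}DAD\,(B^{-1})^\top,
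\]
where the rational $\chi\in(0,1]$ is inverse-polynomial in $n$ and small enough that $|g_r|\le c_1h$. This gives
\begin{equation}
\label{eq:M}
M_{kl}:=\sum_{r=1}^\ell(1+g_r)B_{kj_r}(B\bn_r)_l=\tfrac12\rho_k\rho_l\,(1-\chi hA_{kl}).
\end{equation}
Let $\omega=(1,\dots,1,n+2)\in\mathbb R^d$. We set $m^0=1-\mu$ and $m^l=\mu'\omega_l/\rho_l$ for $l\in[d]$, where $\mu'$ is chosen so that the proportions sum to one.
\vskip2mm

\noindent\textbf{Guidelines.}
Let $t_r=t_0+rh$, $W=[t_0,t_{\ell+1}]$, $g_0=g_{\ell+1}=0$ and $\beta'=(1-\iota)(1-\mu)\beta$. For small $h$ we have $v\ge c$ on $W$. The \emph{pulses} are $\Pi_r=[t_r,t_r+(1+g_r)h^2]$ for $r\in[\ell]$. The rest of $W$ consists of \emph{gaps}. Define
\[
(\lambda^\rmS,\lambda^\rmI)=
\begin{cases}
(1,\ h^8)&\text{outside }W,\\[1mm]
\Big(\dfrac{j_r+2}{d+2},\ \dfrac{h}{(d+2)(1+g_r)}\Big)&\text{on }\Pi_r,\\[3mm]
\Big(\dfrac1{\beta'}\Big(\dfrac1{v_{t_0}}+\dfrac{g_{r+1}-g_r}{h}\Big),\ 1\Big)&\text{on the gap in }[t_r,t_{r+1}].
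\end{cases}
\]
By the choice of $c_1$, we have $c\le\lambda^\rmS<1$ on the gaps. We replace each jump by a linear transition of length $h^8$. The right-hand sides of~\eqref{eq:flow} and~\eqref{eq:hjb} and the integrand in~\eqref{eq:s} are bounded by $C$. The transitions therefore contribute $O(h^8)$ to every integral below, and pointwise statements are understood away from them.
\vskip2mm

\noindent\textbf{Costs.}
Let $q_*=e^{-\gamma t_0}v_{t_0}$. We set
\[
c^0_\lambda=c^0_\nu=h^{-5},\qquad c^k_\lambda=\frac{h\beta q_*}{2(k+1)}\quad(k\in[d]).
\]
Let $\bar p$ be the flow of the reference profile in which nobody vaccinates, $\alpha^0=\lambda^\rmS$, and $\alpha^k=0$ for $k\in[d]$. Let $\bar U^k$ be the corresponding solution of the second equation in~\eqref{eq:hjb}, which does not involve $c^k_\nu$. With $\pi_k:=\frac12(1-\iota)q_*\mu'\rho_k\gtrsim1$, we set $c^k_\nu=\kappa\theta^k$, where
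\begin{equation}
\label{eq:theta}
\theta^k=\bar U^k_0+h^6\pi_k\big[(2-\kappa_0)d-\chi h(A\one+\kappa_0\zeta)_k\big]\qquad(k\in[d]).
\end{equation}
To obtain rational data, we first round $v_{t_0}$ in the guidelines and $q_*$ in $c^k_\lambda$, and then round $\theta^k$, each within $h^8$. These errors are absorbed by the estimates below. The number $\bar U^k_0$ is computed to this accuracy in polynomial time by Euler's method.

\subsection{Equilibria of the Population}
The incentive of group $k\in[d]$ to vaccinate will be governed by
\[
F_k(x):=n+1-\omega\cdot x+\chi h\,(Ax+\zeta)_k,\qquad x=(x_1,\dots,x_d).
\]

\begin{lemma}[Vaccination incentives]
\label{lem:key}
The population above is $N$-bounded. Consider a profile with flow $p$, and compute $\hat\alpha^k$ and $U^k$ from $p$. Suppose that $\|\nu^0\|_1=O(h^5)$ and $\|\alpha^k-\hat\alpha^k\|_1=O(h^5)$ for $0\le k\le d$. Then, for every $k\in[d]$:
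\begin{enumerate}
\item $U^k_t\le\theta^k-h^4$ for $t\ge t_0+h^2$;
\item if also $\int_{t_0}^T\nu^l_t\,dt=O(h^2)$ for all $l\in[d]$, then
\[
U^k_t-\theta^k=h^6\kappa_0\pi_kF_k(x)+O(h^8)\qquad\text{for }t\in[0,t_0].
\]
\end{enumerate}
\end{lemma}

The proof is given in the Appendix. We can now prove the universality theorem.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
(a) Consider an $h^{11}$-MFNE. Since $c^k_\lambda\gtrsim h$, inequality~\eqref{eq:regret} gives $\|\alpha^k-\hat\alpha^k\|_1=O(h^5)$. Since $U^0\le C\le\theta^0-1$, it also gives $\|\nu^0\|_1=O(h^{11})$. Lemma~\ref{lem:key}(a) and~\eqref{eq:regret} then imply $\int_{t_0}^T\nu^l\le h^2+Ch^7$, so Lemma~\ref{lem:key}(b) applies.

If $F_k(x)>\chi h\delta/2$, then $U^k-\theta^k\ge h^8$ on $[0,t_0]$, and~\eqref{eq:regret} gives $\int_0^{t_0}(1-\nu^k)\le Ch^3$. The opposite sign is treated in the same way. Hence
\begin{equation}
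\label{eq:switch}
F_k(x)>\tfrac12\chi h\delta\ \Rightarrow\ x_k\ge1-h,\qquad F_k(x)<-\tfrac12\chi h\delta\ \Rightarrow\ x_k\le h .
\end{equation}
For group $d$ we have $F_d(x)=n+1-\omega\cdot x$. In the first case of~\eqref{eq:switch} we would obtain $F_d(x)\le n+1-(n+2)(1-h)<0$. In the second case we would obtain $F_d(x)\ge1-(n+2)h>0$. Both are contradictions, so $|F_d(x)|\le\chi h\delta/2$. Consequently,
\begin{equation}
\label{eq:close}
\big|F_k(x)-\chi h(Ax+\zeta)_k\big|\le\tfrac12\chi h\delta\qquad(k\in[n]).
\end{equation}
Together with~\eqref{eq:switch} and $h\le\delta$, this proves (a).

(b) Let $x^*$ be $\delta$-strict. For $k\in[n]$, let $f^k(\tau)=0$ if $x^*_k=0$, and $f^k(\tau)=\max\{\tau,t_0\}$ if $x^*_k=1$. Let $f^0$ and $f^d$ be the identity. Lemma~\ref{lem:fix} provides a profile in which $\alpha^k=\hat\alpha^k$ for all $k$, groups $0$ and $d$ best respond, and $x_k=x^*_k$ for $k\in[n]$. In particular $\nu^0=0$.

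By Lemma~\ref{lem:key}(a), all vaccination stops by $t_0+h^2$, so Lemma~\ref{lem:key}(b) applies. Since group $d$ has no regret, \eqref{eq:switch} holds for $k=d$, and therefore~\eqref{eq:close} holds. If $x^*_k=1$, strictness gives $F_k(x)>\chi h\delta/2$, hence $U^k_{t_0}>\theta^k$ and $\tau^k>t_0$. If $x^*_k=0$, it similarly gives $U^k_0<\theta^k$ and $\tau^k=0$. In both cases $f^k(\tau^k)=\tau^k$, so the profile is an MFNE.
\end{proof}

For the consequences, we use the following theorem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM}. Consider games with two actions per player, whose payoffs lie in $[0,1]$ and are sums of pairwise terms (polymatrix games). For every fixed $\epsilon'<1/3$, it is PPAD-hard to find a mixed profile in which every action played with positive probability is within $\epsilon'$ of a best response. Such a profile is called $\epsilon'$-well-supported.

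\begin{corollary}
\label{cor:hard}
Suppose $\cR>1$, and fix $\bar\iota$ as above.
\begin{enumerate}
\item For every $n$ there is an $N$, polynomial in $n$, such that for every $\iota\le\bar\iota$ some $N$-bounded population with $n+2$ groups has at least $2^n$ MFNE.
\item The equilibrium problem is PPAD-complete, both for small seeds and for any fixed rational seed $\iota\le\bar\iota$.
\item For any such fixed seed, it is NP-hard to distinguish $N$-bounded populations in which some MFNE has $x_1=1$ from those in which every $(1/N)$-MFNE has $x_1\le1/10$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) With the incentives $x_k-1/2$, every point of $\{0,1\}^n$ is $1/4$-strict.

(b) Membership is part of Lemma~\ref{lem:fix}. In a two-action polymatrix game, half of the payoff difference between the two actions is an affine function $(Ax+\zeta)_k$ of the mixed profile, with coefficients in $[-1,1]$. Take a $\delta$-equilibrium, and round each coordinate within $\delta$ of $0$ or $1$ to that endpoint. Each incentive changes by at most $n\delta$, so the result is $2(n+1)\delta$-well-supported. Theorem~\ref{thm:univ}(a) with $\delta=1/(8n+8)$ and $\epsilon=1/N$ gives the reduction. Since $N$ does not depend on the seed, we may take $\iota=\min\{\bar\iota,\epsilon/(2C_0)\}$ to obtain a small seed.

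(c) Consider a 3SAT formula with $n_c$ clauses. For each variable, introduce a player $y$ with incentive $y-1/2$, and two literal players with incentives $y-2/3$ and $1/3-y$. For each clause, introduce a player whose incentive is the sum of its literal players minus $1/2$. The incentive of player $1$ is the sum of the clause players minus $(n_c-1/2)$. Divide all incentives by $n_c$ and take $\delta=1/(10n_c)$.

A satisfying assignment gives a $\delta$-strict point with $x_1=1$. Conversely, suppose that a $\delta$-equilibrium has $x_1>1/10$. Then the clause players sum to at least $n_c-0.6$, so each is at least $0.4$. The literal players of each clause therefore sum to at least $0.4$, and one of them exceeds $\delta$. For a positive literal this forces $y>1/2$, and for a negative literal it forces $y<1/2$. Rounding the variables satisfies the formula. Theorem~\ref{thm:univ} completes the reduction.
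\end{proof}

The single-population study in~\cite{LD} uses $\beta=0.4$, $\gamma=1/7$, $\kappa=0.005$, $T=80$ and $\iota=0.01$. Condition~\eqref{eq:super} then holds with $\bar\iota=0.01$, $t_0=70$ and $\mu=1/2$. For this disease there are costs and guidelines under which any subset of $n$ given groups can vaccinate for $70$ days in equilibrium, while the rest of these groups never vaccinate.

\section{Models with a Single Control}
\label{sec:single}
We finally consider the two restricted games in which only strategies with $\nu\equiv0$, or only strategies with $\alpha\equiv\lambda^\rmS$, are allowed. The second is a version of the vaccination game of~\cite{DGG} with heterogeneous costs.

\begin{theorem}
\label{thm:single}
For every value of $\cR$, an $(\epsilon+C_0\iota)$-MFNE of either restricted game can be computed in polynomial time.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:stab}(b) applies to both games, because both allow the strategy $(\lambda^\rmS,0)$. We may therefore take $\iota=0$. We use the grid $j\Delta$ and note that $q$ on $[0,j\Delta]$ is determined by the controls before time $j\Delta$.

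If $\nu\equiv0$, the best response is $(\lambda^\rmS-bq/(2c^k_\lambda))^+$. Going forward in time, we let $\alpha^k$ on each cell be the value of this expression at the left endpoint, computed within $\Delta$. The resulting profile is uniformly within $\Lambda\Delta$ of the best response to its own flow. Its regrets are at most $\Lambda\Delta$.

If $\alpha\equiv\lambda^\rmS$, the proof of Lemma~\ref{lem:br} applies with $H^k_t(\xi)=\lambda^\rmS_t\xi$. The function $U_t=\int_t^Tb\lambda^\rmS q$ is now common to all groups. By~\eqref{eq:ident} and~\eqref{eq:compare} in the Appendix, the regret of group $k$ is at most $\kappa\int_0^T|U-\theta^k|\,|\nu^k-\hat\nu^k|$. Given a guess $z$ for $U_0$, define successively on the cells $[j\Delta,(j+1)\Delta)$
\[
\nu^k=\min\Big\{1,\ \frac1\Delta\Big(z-\int_0^{j\Delta}b\lambda^\rmS q\,dt-\theta^k\Big)^+\Big\},
\]
and let $\varphi(z)=z-U_0$ for the resulting flow. Then $\varphi(0)\le0\le\varphi(C)$. Each cell amplifies earlier perturbations by at most a constant factor, so $\varphi$ is Lipschitz with constant $e^{C/\Delta}$. Bisection with $C/\Delta$ steps and $C/\Delta$ bits of precision finds $z$ with $|\varphi(z)|\le\Delta$. For this $z$ we have $\nu^k=\hat\nu^k$ wherever $|U-\theta^k|>C\Delta$, so the regrets are at most $C\Delta$. After rounding the controls they are at most $\Lambda\Delta$. In both games we conclude by taking $\Delta\le\epsilon/\Lambda$.
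\end{proof}

Intuitively, for a small seed socialization alone responds only to the present price. Vaccination alone looks ahead, but all groups evaluate the future through one number. With both controls, each group evaluates the future through its own pattern of socialization, and there can be as many independent incentives as there are groups.

\section{Conclusion}
For well-mixed populations with a small seed, the condition $\cR\le1$ exactly separates the diseases for which the equilibrium is always unique from those for which it need not be. Unless every PPAD problem is solvable in polynomial time, it also separates those for which the equilibrium can always be approximated efficiently. Above the threshold, the one-jump structure does not prevent the vaccination decisions from encoding an arbitrary two-action polymatrix game. This matters for Stackelberg formulations with time-dependent guidelines, where evaluating a single policy is already PPAD-hard in the worst case.

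The results have two limitations. The hard populations use many groups, rapidly varying guidelines, periods of complete isolation and inverse-polynomial accuracy. Their equilibria differ greatly in who vaccinates, but their prevalence curves are close. In addition, the positive results need a seed that is small relative to the population data or to the accuracy. We leave open the complexity of well-mixed populations with constant guidelines, and that of subcritical populations at accuracies finer than the seed.

\appendix
\section*{Appendix}

\section*{Proof of Lemma~\ref{lem:br}}
We omit the index $k$.

\noindent\textbf{Step 1: Verification.}
Let $\xi=bp(v-\iota u)$. Differentiating $s_tu_t$ and using~\eqref{eq:hjb}, we obtain for every strategy
\begin{equation}
\label{eq:ident}
\begin{aligned}
J(a;p)-u_0=\int_0^Ts\Big(&\big[c_\lambda(\lambda^\rmS-\alpha)^2+\alpha\xi-H(\xi)\big]\\
&+\kappa\big[(u-\theta)^+-\nu(u-\theta)\big]\Big)dt .
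\end{aligned}
\end{equation}
Both brackets are nonnegative and can be made zero. The same identity holds from any starting time, so $u_t$ is the minimal cost from time $t$. Likewise, $U_t$ is the minimal cost among strategies with $\nu\equiv0$. Hence $0\le u\le U$. Testing the strategy $(\lambda^\rmS,0)$, and using that $v$ decreases, gives $U_t\le C(T-t)$ and
\[
\iota U_t\le v_t\Big(1-\exp\Big(-\iota\int_t^Tb\lambda^\rmS p\Big)\Big)\le(1-c)v_t .
\]
For $\xi\ge0$ we have $H(\xi)\ge\min\{c_\lambda(\lambda^\rmS)^2/4,\lambda^\rmS\xi/2\}$, by distinguishing whether $\alpha\le\lambda^\rmS/2$. Since $v_t\ge c(T-t)$, it follows that
\begin{equation}
\label{eq:slope}
-\dot U_t\ge(T-t)/\Lambda .
\end{equation}

\noindent\textbf{Step 2: Comparison of $u$ and $U$.}
On $[\tau,T]$ the function $U$ solves the equation for $u$, so $u=U$ there. Suppose $\tau>0$ and let $z=u-\theta$. Then $z_\tau=0$. Since $u\le U$ and $H$ is non-decreasing, we have $-\dot z+\kappa z^+\ge-\dot U>0$ on $[0,\tau]$. Thus $z$ decreases wherever it is negative, and $z_\tau=0$ forces $z\ge0$ on $[0,\tau]$. Integrating the resulting linear inequality gives
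\begin{equation}
\label{eq:compare}
e^{-\kappa T}(U_t-\theta)\le u_t-\theta\le U_t-\theta\qquad(t<\tau).
\end{equation}
The second bracket in~\eqref{eq:ident} therefore equals $|u-\theta|\,|\nu-\hat\nu|$, and $|u-\theta|\ge c|U-\theta|$. The first bracket is at least $c_\lambda(\alpha-\hat\alpha)^2$ by strong convexity. Since $s\ge c$, this proves (b). It also completes (a), because $U=\theta$ at no more than one time.

\noindent\textbf{Step 3: Dependence on $p$.}
We claim that for every $r>0$,
\begin{equation}
\label{eq:level}
\text{the set }\{t:|U_t-\theta|\le r\}\text{ has measure at most }\Lambda r .
\end{equation}
If $r>\theta/2$ this is immediate. Otherwise $U_t\ge\theta/2$ on this set, so $T-t\ge\theta/C$ there, and~\eqref{eq:slope} applies. Since $H$ is $1$-Lipschitz, Gr\"onwall's inequality gives $\|u-u'\|_\infty+\|U-U'\|_\infty\le C\|p-p'\|_1$ for the solutions associated with $p$ and $p'$. The bound for $\hat\alpha$ follows from its formula, and the bound for $\hat\nu$ follows from~\eqref{eq:level}.\qed

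\section*{Proof of Lemma~\ref{lem:stab}}
(a) The bound on the flow follows from Gr\"onwall's inequality for~\eqref{eq:s} and~\eqref{eq:flow}, since $\sum_km^k=1$. The bound on $J^k$ is read from~\eqref{eq:J}. It passes to the infimum over strategies, and hence to the regrets.

(b) We indicate the seed by a subscript. For any strategy and any flow, $e^{-C\iota}\le s_{(\iota)}/s_{(0)}\le1$. For a given profile this yields $0\le E_{(0)}-E_{(\iota)}\le C\iota$, and so $e^{-C\iota}\le p_{(\iota)}/p_{(0)}\le1$. All terms in~\eqref{eq:J} are nonnegative. Hence every strategy $a$ satisfies
\[
e^{-C\iota}J^k_{(0)}(a;p_{(0)})\le J^k_{(\iota)}(a;p_{(\iota)})\le J^k_{(0)}(a;p_{(0)}).
\]
The strategy $(\lambda^\rmS,0)$ costs at most $C$. On passing from the seed $0$ to the seed $\iota$, the optimal cost therefore decreases by at most $C_0\iota$, while the cost of the strategy in use does not increase.

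(c) On their bounded ranges, the differential equations for $s^k,p,u^k,U^k$ are $C$-Lipschitz in the unknowns for the maximum norm, and $\Lambda$-Lipschitz in time on each cell. The usual Euler estimate, with rounding to precision $\Delta^2$, gives the error $\Lambda\Delta$. The function $\hat\alpha^k$ is $\Lambda$-Lipschitz in time and in $(p,u^k)$. The error in $\hat\nu^k$ is controlled by~\eqref{eq:level}.\qed

\section*{Proof of Lemma~\ref{lem:fix}}
The set $\{\log p:p\in\cP\}$ is convex and compact in the uniform norm. By Lemmas~\ref{lem:br}(c) and~\ref{lem:stab}(a), the map that sends $p$ to the flow of the stated profile is continuous. Schauder's theorem gives a fixed point. Taking every $f^k$ to be the identity gives an MFNE.

For membership in PPAD, consider the cube of step functions $E:[0,T]\to[0,\beta]$ on a grid of mesh $\Delta$. Given $E$, let $p\in\cP$ be the associated function. Let $\hat E$ be the exposure in~\eqref{eq:flow} of the best responses to $p$, with $s^k$ computed from this $p$. Let $\Psi(E)$ consist of the cell averages of $\hat E$. The map $\Psi$ sends the cube to itself and is $\Lambda/\Delta$-Lipschitz. By Lemma~\ref{lem:stab}(c) on a finer grid, it can be evaluated to any inverse-polynomial accuracy in polynomial time.

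Interpolate these approximate values, projected to the cube, linearly on the standard triangulation of the cube with a sufficiently fine inverse-polynomial mesh. This gives a self-map within $\Delta/2$ of $\Psi$ that is exactly computable in polynomial time and has a polynomial Lipschitz constant. Finding a point that such a map moves by at most $\Delta/2$ is in PPAD~\cite{Pap,EY}. We thereby obtain $E$ with $\|\Psi(E)-E\|_\infty\le\Delta$.

It follows that $|\log p_t-\int_0^t(\hat E-\gamma)|\le C\Delta$ for all $t$. By Gr\"onwall's inequality, the flow of $(\hat a^k)_k$ is within $C\Delta$ of $p$. By Lemma~\ref{lem:stab}, this profile and its computed step approximation are $\Lambda\Delta$-MFNE. We take $\Delta\le\epsilon/\Lambda$.\qed

\section*{Proof of Lemma~\ref{lem:key}}
Throughout, $k,l\in[d]$. We use that $\int_0^Tb=O(h)$, that $b=O(h)$ on the pulses, and that the pulses have total length $O(h^2)$.

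\noindent\textbf{Step 1: Isolation on the gaps.}
This step holds for every $p\in\cP$, including $\bar p$. On the gaps, Lemma~\ref{lem:br}(a) gives $bp(v-\iota U^k)\ge c$, whereas $2c^k_\lambda\lambda^\rmS=O(h)$. Hence
\begin{equation}
\label{eq:gap}
-\dot U^k=c^k_\lambda(\lambda^\rmS)^2\gtrsim h\qquad\text{on the gaps},
\end{equation}
independently of $p$. On all of $W$ we have $-\dot U^k\le c^k_\lambda$, and outside $W$ we have $-\dot U^k=O(h^8)$. Thus $U^k=O(h^2)$ and $U^k_0\gtrsim h^2$. None of these facts involves $c^k_\nu$. By~\eqref{eq:theta}, they give $\theta^k\gtrsim h^2$ and $\theta^k=O(h^2)$. Inspection of the remaining data shows that the population is $h^{-11}$-bounded. Since $u^k\le U^k$, we also have $u^k=O(h^2)$, and $\hat\alpha^k=0$ on the gaps.

\noindent\textbf{Step 2: The reference price.}
In the reference profile, group $0$ has $\bar s^0=1-O(h)$. The price $\bar q=v\bar p$ satisfies $\bar q_{t_0}=q_*+O(h^8)$ and
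\[
\frac d{dt}\log\bar q_t=\beta'\lambda^\rmS_t\lambda^\rmI_t\bar s^0_t-\frac1{v_t}.
\]
The right-hand side is $(g_{r+1}-g_r)/h+O(h)$ on the gap in $[t_r,t_{r+1}]$, and is $O(1)$ on the pulses. Summing, and using $g_r=O(h)$, we obtain
\begin{equation}
\label{eq:price}
\bar q=q_*(1+g_r)+O(h^2)\qquad\text{on }\Pi_r .
\end{equation}

\noindent\textbf{Step 3: Estimate on the forward equation.}
Let $y=\log(p/\bar p)$. Since $\hat\alpha^0=\lambda^\rmS+O(h^5)$, the hypotheses and~\eqref{eq:s} give $|s^0-\bar s^0|\le O(h)\|y\|_\infty+O(h^5)$. Subtracting the two versions of~\eqref{eq:flow}, we have
\begin{equation}
\label{eq:y}
y_t=(1-\iota)\sum_{l\in[d]}m^l\int_0^tb\hat\alpha^ls^l\,dr+O(h^2)\|y\|_\infty+O(h^5).
\end{equation}
By Step 1, only the pulses contribute to the integrals, up to $O(h^8)$. The integrals are therefore $O(h^3)$. Hence $\|y\|_\infty=O(h^3)$, and the total error in~\eqref{eq:y} is $O(h^5)$.

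On $\Pi_r$, the three numbers $bp(v-\iota u^k)$, $bp(v-\iota U^k)$ and $b\bar p(v-\iota\bar U^k)$ all have the form $\xi=b\,(q_*(1+g_r)+O(h^2))$, by~\eqref{eq:price} and Step 1. For every $\xi$ of this form, the definitions of $\lambda^\rmI$ and $c^k_\lambda$ give $\xi/(2c^k_\lambda)=(k+1)/(d+2)+O(h^2)$. Consequently,
\begin{equation}
\label{eq:pulse}
b\,\partial_\xi H^k(\xi)=b\Big(\frac{(j_r+1-k)^+}{d+2}+O(h^2)\Big)=\frac{hB_{kj_r}}{1+g_r}+O(h^3).
\end{equation}
In particular, this estimate holds for $b\hat\alpha^k$ on $\Pi_r$.

\noindent\textbf{Step 4: Estimate on the backward equation.}
Let $z=U^k-\bar U^k$. By Step 1, $\dot z$ vanishes on the gaps and is $O(h^8)$ outside $W$. On $\Pi_r$, the mean value theorem and~\eqref{eq:pulse} give
\[
-\dot z=\Big(\frac{hB_{kj_r}}{1+g_r}+O(h^3)\Big)\Big[\bar p\,(v-\iota U^k)(e^y-1)-\iota\bar pz\Big].
\]
Thus $\|z\|_\infty\le O(h^3)\|z\|_\infty+O(h^6)$, and so $\|z\|_\infty=O(h^6)$. For $t\le t_0$ we have $\bar U^k_t=\bar U^k_0+O(h^8)$. It follows that $U^k_{t_0}=\theta^k+O(h^6)$. By~\eqref{eq:gap}, $U^k$ drops by an amount $\gtrsim h^3$ on $[t_0,t_0+h^2]$, and it keeps decreasing afterwards. This proves (a).

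The square bracket above is now $q_*(1+g_r)y+O(h^5)$. Hence $-\dot z=hq_*B_{kj_r}y+O(h^6)$ on $\Pi_r$, and
\begin{equation}
\label{eq:z}
U^k_t-\bar U^k_0=hq_*\sum_{r=1}^\ell B_{kj_r}\int_{\Pi_r}y\,dt'+O(h^8)\qquad(t\le t_0).
\end{equation}

\noindent\textbf{Step 5: Recovering the matrix.}
Under the additional hypothesis in (b), and since $\int_0^Tb\alpha^l=O(h^3)$, we have $s^l=1-\kappa_0x_l+O(h^2)$ on $W$. By~\eqref{eq:y} and~\eqref{eq:pulse}, at the point lying a fraction $\sigma$ of the way through $\Pi_r$,
\[
y=(1-\iota)h^3\sum_{l\in[d]}m^l(1-\kappa_0x_l)\Big(\sum_{r'<r}B_{lj_{r'}}+\sigma B_{lj_r}\Big)+O(h^5).
\]
The average of the large bracket over $\sigma\in[0,1]$ is $(B\bn_r)_l$, and $\Pi_r$ has length $(1+g_r)h^2$. We substitute into~\eqref{eq:z} and use~\eqref{eq:M}, $m^l\rho_l=\mu'\omega_l$ and $A_{kl}\omega_l=A_{kl}$. For $t\le t_0$ this gives
\begin{align*}
U^k_t-\bar U^k_0&=h^6(1-\iota)q_*\sum_{l\in[d]}M_{kl}m^l(1-\kappa_0x_l)+O(h^8)\\
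&=h^6\pi_k\Big[\omega\cdot(\one-\kappa_0x)-\chi h\big(A(\one-\kappa_0x)\big)_k\Big]+O(h^8).
\end{align*}
Since $\omega\cdot\one=2d$ and $d=n+1$, subtracting~\eqref{eq:theta} leaves $U^k_t-\theta^k=h^6\kappa_0\pi_kF_k(x)+O(h^8)$. This proves (b).\qed

\end{document}
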